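\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cF}{{\mathcal F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{informal}{Informal Theorem}

\begin{document}

\title{Revenue Maximization with Imprecise Distributions:\\ Many Units, and Many Buyers in Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Lu and Ye found the max-min mechanism for selling one item to one buyer whose value distribution is within a given earth mover's distance of an estimate. We extend their theorem in three steps. Each holds for every radius, every Wasserstein order $\rho\in[1,\infty)$ and all estimates with finite $\rho$-th moment. First, we find the optimal mechanism for one buyer with a linear value for many units, under any piecewise linear convex cost. Second, we find the optimal single-item auction when one imprecisely known buyer faces independent competitors with known, finitely supported distributions. Third, for any number of imprecisely known buyers, we find the optimal \emph{sequential} mechanism against an adversary who observes earlier sales. For one item it is also the optimal sequential mechanism against independent, possibly different, distributions.

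For buyers who want one unit, this mechanism, in a suitable order, earns a $1-1/e$ fraction of the max-min revenue of all truthful mechanisms under a matroid constraint, and a $1-1/\sqrt{2\pi k}$ fraction with $k$ units. For one item, i.i.d.\ buyers and the earth mover's distance, it beats every second price auction with a common random reserve once there are enough buyers, for any bounded estimate and any positive radius below its mean.
\end{abstract}

\section{Introduction}
The optimal auction of \citet{myerson} and the optimal price schedule of \citet{mussa} are both computed from the buyers' value distributions. A real seller has only estimates, and a mechanism tuned to an estimate can lose all its revenue after a small change in values. \citet{lly} model this by placing the true distribution within earth mover's distance $\epsilon$ of the estimate and maximizing the worst-case revenue. Their main theorem solves the case of one buyer and one item, where the optimal allocation is logarithmic in the value. For several buyers they optimize the reserve of a second price auction. They ask how far that auction is from optimal, and conjecture that random reserves make it optimal for regular estimates.

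As they point out, the ball has no stochastically smallest member, so the seller cannot simply design for the lowest distribution in it. We show that the worst distribution is found by cutting the estimated revenue curve with straight lines, one for each marginal cost of the seller. Competition from other buyers acts as such a cost, and this lets us pass from one buyer to many.

\subsection{Our Problem and Results}
Each buyer has a private value per unit. Its distribution is within Wasserstein distance $\epsilon>0$, of order $\rho\in[1,\infty)$, of an estimate with finite $\rho$-th moment. Order $1$ is the earth mover's distance. The estimates need not be regular or identical, and the radii need not be small.

In Section~\ref{sec:single} there is one buyer. The supply consists of $K$ blocks, and block $j$ has size $a_j$ and unit cost $t_j$.

\begin{informal}
The max-min profit is the least value of $\sum_j a_j\gamma_j$ such that cutting the estimated revenue curve by the lines $t_jq+\gamma_j$, $\gamma_j\ge0$, moves the distribution by at most $\epsilon$. This is a convex program in $K$ variables. An optimal mechanism posts an explicit random price for each block. For the earth mover's distance, the allocation is piecewise logarithmic.
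\end{informal}

The formal statement is Theorem~\ref{thm:single}. One block of cost zero and $\rho=1$ give the continuous form of the theorem of \citet{lly}. For one block we also show that a fixed price earns the same guarantee if the true distribution is regular (Theorem~\ref{thm:det}).

Section~\ref{sec:multi} treats many buyers. Theorem~\ref{thm:one} gives the optimal single-item auction when only one buyer is imprecisely known and the others have finite supports. When all buyers are imprecisely known, we prove the following (Theorems~\ref{thm:seq} and~\ref{thm:approx}).

\begin{informal}
For any number of buyers and any finite downward-closed set of feasible quantities, an explicit recursion gives the optimal sequential mechanism against an adversary who observes earlier sales. Suppose each buyer wants one unit. Then, in a suitable order, the mechanism earns at least $1-1/e$ of the max-min revenue of all truthful mechanisms under a matroid constraint, and at least $1-1/\sqrt{2\pi k}$ of it with $k$ units.
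\end{informal}

For one item, a second price auction with \emph{personal} random reserves inherits the factor $1-1/e$. A \emph{common} reserve does worse in the model of \citet{lly} (Theorem~\ref{thm:spa}). A fixed one has no constant approximation ratio, even for the uniform estimate. A random one is suboptimal for every bounded estimate and every positive radius below its mean, once there are enough buyers. We do not determine the exact optimum over all truthful mechanisms when two or more buyers are imprecisely known.

\subsection{Previous Work on Robust Mechanism Design}
The closest work is that of \citet{lly}. Their discrete theorem keeps the true values on the support of the estimate. We use their continuous model, in which values can move anywhere in $[0,\infty)$. The horizontal cut of the revenue curve is their idea. Other related work falls into three groups.
\begin{itemize}
\item \textbf{One buyer:} \citet{chen} solve single-item problems, including the Wasserstein one, by minimax duality and a geometric argument, and \citet{ma} study a satisficing version. \citet{carrasco} treat a divisible good under moment information. \citet{hart} bound the change of optimal revenue in terms of the earth mover's distance.
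\item \textbf{Several buyers:} \citet{bachrach} solve the case of two i.i.d.\ buyers with known mean and range. They show that second price auctions with random reserve no longer give a saddle point with three or more. \citet{abb} find that pooling is needed when only the range is known. \citet{brustle} give additive guarantees for several distances, which are informative at small radii. Our multiplicative guarantees do not depend on the radii.
\item \textbf{Tools:} The recursion in Section~\ref{sec:seq} is robust dynamic programming \citep{iyengar,nilim}. Comparing sequential prices with an ex ante relaxation is the method of \citet{chawla} and \citet{yan} for known distributions. Comparing them with personal reserves is also standard \citep{beyhaghi}. What makes these methods apply here is Lemma~\ref{lem:pi}: the max-min profit is convex in the cost, although the worst distribution changes with the cost.
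\end{itemize}

\section{Preliminaries}
All distributions are on $[0,\infty)$, and $z_+=\max\{z,0\}$. Let $q_F(v)$ be the probability under $F$ of a value at least $v$. For $q\in(0,1]$ let $v_F(q)=\max\{v:q_F(v)\ge q\}$, so that
\begin{equation}\label{eq:quantile}
q\le q_F(v)\iff v\le v_F(q).
\end{equation}
Every nonnegative, nonincreasing, left-continuous function on $(0,1]$ is $v_F$ for some $F$. The \emph{revenue curve} is $q\,v_F(q)$, and $F$ is \emph{regular} if this curve is concave.

Fix $\rho\in[1,\infty)$. On the line, the Wasserstein distance is given by the standard formula
\[
W_\rho(F,G)^\rho=\int_0^1|v_F(q)-v_G(q)|^\rho\,dq .
\]
The seller knows an estimate $F$ with finite $\rho$-th moment and a radius $\epsilon>0$. The true distribution lies in $B(F,\epsilon)=\{G:W_\rho(F,G)\le\epsilon\}$.

A single-buyer mechanism assigns to each $v\ge0$ an expected quantity $x(v)\in[0,N]$ and an expected payment $p(v)$. The buyer's utility is $vx-p$. Mechanisms are incentive compatible (IC) and individually rational (IR). By the payment identity of \citet{myerson}, $x$ is nondecreasing and
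\begin{equation}\label{eq:payment}
p(v)\le\int_0^{x(v)}P(y)\,dy,\qquad\text{where }P(y)=\inf\{v:x(v)\ge y\}.
\end{equation}
With several buyers, a mechanism is \emph{truthful} if it is IC and IR for each buyer whatever the others bid.

\section{Single Buyer Case}\label{sec:single}
The blocks have sizes $a_1,\dots,a_K>0$ and unit costs $0\le t_1<\dots<t_K$, and $N=\sum_ja_j$. The cost $c(x)$ is the piecewise linear convex function with $c(0)=0$ and slope $t_j$ on block $j$. The profit under $G$ is $\E_G[p(v)-c(x(v))]$. For $\gamma\in\mathbb R_+^K$ define
\[
\ell_\gamma(q)=\min_j\Big(t_j+\frac{\gamma_j}{q}\Big),\qquad
D(\gamma)=\int_0^1\big(v_F(q)-\ell_\gamma(q)\big)_+^\rho\,dq ,
\]
and consider the program
\begin{equation}\label{eq:program}
\Pi=\min\Big\{\sum_ja_j\gamma_j\ :\ \gamma\ge0,\ D(\gamma)\le\epsilon^\rho\Big\}.
\end{equation}
The function $D$ is convex and nonincreasing. By dominated convergence it is continuous, and it tends to $0$ as $\min_j\gamma_j\to\infty$. So the program is strictly feasible and its minimum is attained.

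Let $\bar v\le\infty$ be the top of the support of $F$. A block with $t_j\ge\bar v$ has no effect on $D$. We give it $\gamma_j=0$ and price $P_j=\infty$, and omit it from $\ell_\gamma$ and from the construction below. If $\Pi=0$, all prices are $\infty$.

Otherwise fix a minimizer $\gamma$ and write $\ell=\ell_\gamma$. Let $I_j$ be the set of $q\in(0,1]$ at which $j$ attains the minimum in $\ell$. Since the $t_j$ are distinct, these sets overlap in finitely many points. A \emph{weight} is a measurable function $\kappa$ with
\[
\kappa(q)=\begin{cases}\rho\,(v_F(q)-\ell(q))^{\rho-1}& v_F(q)>\ell(q),\\ 0& v_F(q)<\ell(q).\end{cases}
\]
Where $v_F=\ell$, we require $\kappa=0$ if $\rho>1$, and $\kappa\in[0,1]$ if $\rho=1$.

\begin{theorem}\label{thm:single}
For one buyer, the max-min profit over all IC-IR mechanisms and all $G\in B(F,\epsilon)$ equals $\Pi$. If $\Pi>0$, there are $\lambda>0$ and a weight $\kappa$ such that
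\begin{equation}\label{eq:balance}
\lambda\int_{I_j}\kappa(q)\,\frac{dq}{q}=a_j\qquad\text{for every }j\text{ with }t_j<\bar v,
\end{equation}
and the following mechanism is optimal. For each such $j$, draw $Q_j\in I_j$ with density $\lambda\kappa(q)/(a_jq)$, and offer block $j$ at the unit price
\[
P_j=t_j+\gamma_j/Q_j .
\]
The prices always satisfy $P_1\le\dots\le P_K$.
\end{theorem}

For $\rho=1$, the allocation has derivative $\lambda\kappa(q)/(v-t_j)$ at $v=\ell(q)$, $q\in I_j$. So it grows like $\lambda\ln(v-t_j)$ wherever line $j$ cuts the revenue curve, with the same $\lambda$ for all blocks. With one unit of cost zero and a strictly concave revenue curve, this is the rule $x(v)=\ln(v/a)/\ln(b/a)$ of \citet{lly}.

The proof has three steps. The first gives the adversary's distribution, the second establishes \eqref{eq:balance}, and the third shows that no other distribution is worse. Let $G^*$ be the distribution with quantile function $v^*=\min\{v_F,\ell\}$. It satisfies $W_\rho(F,G^*)^\rho=D(\gamma)$, so it lies in the ball. When $\Pi=0$ we define it in the same way from $\gamma=0$.

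\begin{lemma}\label{lem:upper}
No IC-IR mechanism has profit above $\Pi$ under $G^*$. Moreover, for each $j$, every IC-IR mechanism with $x\le1$ satisfies $\E_{G^*}[p-t_jx]\le\gamma_j$.
\end{lemma}
\begin{proof}
We have $v^*(q)\le t_j+\gamma_j/q$ for every block, including the omitted ones. By \eqref{eq:quantile}, $(P-t_j)_+\,q_{G^*}(P)\le\gamma_j$ for every price $P$. By \eqref{eq:payment},
\[
p(v)-c(x(v))\le\int_{\{y\,:\,P(y)\le v\}}\big(P(y)-c'(y)\big)_+\,dy .
\]
After taking expectations, each $y$ in block $j$ contributes at most $\gamma_j$. This proves the first claim. The same computation with one unit of cost $t_j$ proves the second.
\end{proof}

\begin{lemma}\label{lem:balance}
If $\Pi>0$, then $D(\gamma)=\epsilon^\rho$, every block with $t_j<\bar v$ has $\gamma_j>0$, and \eqref{eq:balance} holds for some $\lambda>0$ and some weight $\kappa$.
\end{lemma}
\begin{proof}
By strict feasibility there is $\lambda\ge0$ such that $\gamma$ minimizes $\sum_ja_j\gamma_j+\lambda D(\gamma)$ over $\gamma\ge0$, and $\lambda(D(\gamma)-\epsilon^\rho)=0$. If $\lambda=0$ then $\gamma=0$ and $\Pi=0$. So $\lambda>0$ and $D(\gamma)=\epsilon^\rho$.

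Suppose some $\gamma_j$ is zero, and take the smallest such $j$. Choose $\eta>0$ with $t_j+2\eta<\bar v$ and $t_j+\eta\le t_i$ for all $i>j$. Since $\gamma_i>0$ for $i<j$, there is $\bar q>0$ such that for $q\le\bar q$,
\[
v_F(q)\ge t_j+2\eta\qquad\text{and}\qquad t_i+\gamma_i/q\ge t_j+\eta\quad\text{for all }i\ne j .
\]
Raise $\gamma_j$ to a small $\delta>0$. On $[\delta/\eta,\bar q]$ the function $\ell$ rises from $t_j$ to $t_j+\delta/q$ and stays at least $\eta$ below $v_F$. Hence $D$ falls by at least $\rho\eta^{\rho-1}\delta\ln(\eta\bar q/\delta)$. For small $\delta$ this exceeds $a_j\delta/\lambda$, contradicting minimality.

So all $\gamma_j$ are positive. Since $F$ has finite mean, $q\,v_F(q)\to0$ as $q\to0$. Therefore $v_F<\ell_{\gamma'}$ on a fixed interval $(0,q_0)$ for all $\gamma'$ near $\gamma$. On $[q_0,1]$ the integrand of $D$ is uniformly Lipschitz in $\gamma'$, so we may take one-sided derivatives under the integral. Let $h'_-$ and $h'_+$ be the left and right derivatives of $h(z)=z_+^\rho$. Minimality in $\gamma_j$ gives
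\[
\lambda\int_{I_j}h'_-(v_F-\ell)\,\frac{dq}q\ \le\ a_j\ \le\ \lambda\int_{I_j}h'_+(v_F-\ell)\,\frac{dq}q .
\]
For $\rho>1$ the two integrals agree and this is \eqref{eq:balance}. For $\rho=1$ the integrands differ only on $I_j\cap\{v_F=\ell\}$, and a suitable constant value of $\kappa$ in $[0,1]$ on that set gives \eqref{eq:balance}.
\end{proof}

Thus the prices are well defined. Let
\[
g(v)=\sum_ja_j\,\E\big[(P_j-t_j)\mathbf 1\{P_j\le v\}\big].
\]
The function $\ell$ is continuous and strictly decreasing, with $|\ell'(q)|=\gamma_j/q^2$ on $I_j$, and $P_j=\ell(Q_j)$. Hence $g(v)=\lambda\int_0^1\kappa(q)|\ell'(q)|\mathbf 1\{\ell(q)\le v\}\,dq$. So $g$ is bounded, nondecreasing and absolutely continuous. It vanishes on $[0,\ell(1)]$, and $g'(\ell(q))=\lambda\kappa(q)$ almost everywhere.

\begin{lemma}\label{lem:pointwise}
For each $s\in(0,1]$, the function $w\mapsto g(w)+\lambda|v_F(s)-w|^\rho$ on $[0,\infty)$ is minimized at $w=v^*(s)$.
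\end{lemma}
\begin{proof}
Both terms are nondecreasing for $w\ge v_F(s)$. For $w<v_F(s)$ the derivative is, almost everywhere,
\[
g'(w)-\lambda\rho\,(v_F(s)-w)^{\rho-1}.
\]
Suppose $w<v^*(s)$. Either $w<\ell(1)$ and $g'(w)=0$, or $w=\ell(q)$ with $q>s$. In the second case $v_F(q)\le v_F(s)$, so $\kappa(q)\le\rho(v_F(s)-w)^{\rho-1}$. In both cases the derivative is nonpositive.

Suppose $v^*(s)<w<v_F(s)$. Then $v^*(s)=\ell(s)$, so $w=\ell(q)$ with $q<s$. Now $v_F(q)\ge v_F(s)>w$, so $\kappa(q)\ge\rho(v_F(s)-w)^{\rho-1}$ and the derivative is nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Lemma~\ref{lem:upper} gives the upper bound and settles the case $\Pi=0$. Let $\Pi>0$. If $i<j$, $q\in I_j$ and $q'\in I_i$, then
\[
\frac{\gamma_i-\gamma_j}{q'}\le t_j-t_i\le\frac{\gamma_i-\gamma_j}{q}.
\]
So $\gamma_i>\gamma_j$ and $q\le q'$, which gives $P_i\le P_j$. The buyer therefore takes an initial run of blocks, and the profit at value $v$ is at least $g(v)$ by convexity of $c$. Posted prices are IC and IR.

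Let $G\in B(F,\epsilon)$. Apply Lemma~\ref{lem:pointwise} with $w=v_G(s)$ and integrate over $s$:
\[
\E_G\,g+\lambda W_\rho(F,G)^\rho\ \ge\ \E_{G^*}g+\lambda\epsilon^\rho .
\]
Hence $\E_Gg\ge\E_{G^*}g$. Almost surely $\kappa(Q_j)>0$, so $v^*(Q_j)=P_j$, and \eqref{eq:quantile} gives $q_{G^*}(P_j)\ge Q_j$. Therefore
\begin{equation}\label{eq:guarantee}
\E_G\,g\ \ge\ \sum_ja_j\,\E\big[(P_j-t_j)\,q_{G^*}(P_j)\big]\ \ge\ \sum_ja_j\gamma_j=\Pi .
\end{equation}
This is the required lower bound.
\end{proof}

\subsection{Robust Virtual Values}
For one unit of cost $\tau\ge0$, the max-min profit is
\begin{equation}\label{eq:pi}
\pi(\tau)=\min\Big\{\gamma\ge0:\ \int_0^1\big(v_F(q)-\tau-\gamma/q\big)_+^\rho\,dq\le\epsilon^\rho\Big\}.
\end{equation}
We write $G^\tau$ for the corresponding distribution $G^*$. We also use \eqref{eq:pi} to define $\pi(\tau)$ for $\tau<0$.

\begin{lemma}\label{lem:pi}
The function $\pi$ is convex, nonincreasing, $1$-Lipschitz, and zero for large $\tau$. Hence there is a bounded random variable $\Phi\ge0$ with $\pi(\tau)=\E(\Phi-\tau)_+$ for all $\tau\ge0$.
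\end{lemma}
\begin{proof}
The integral in \eqref{eq:pi} is jointly convex in $(\tau,\gamma)$ and nonincreasing in each variable. So $\pi$ is convex and nonincreasing. Since $q\le1$, replacing $(\tau,\gamma)$ by $(\tau-\delta,\gamma+\delta)$ with $\delta>0$ does not increase the integral. Thus $\pi(\tau-\delta)\le\pi(\tau)+\delta$. At $\gamma=0$ the integral tends to $0$ as $\tau\to\infty$, so $\pi$ eventually vanishes. Finally, define $\Phi$ by $\Pr[\Phi>\tau]=-\pi'_+(\tau)$ for $\tau\ge0$.
\end{proof}

For a known distribution, the optimal profit at cost $\tau$ is $\E(\phi-\tau)_+$, where $\phi$ is the ironed virtual value. We therefore call $\Phi$ the \emph{robust virtual value}.

\subsection{Deterministic Mechanism}
\citet{lly} show that a fixed price can fall short of the max-min revenue by order $\sqrt\epsilon$. That loss comes entirely from irregular true distributions.

\begin{theorem}\label{thm:det}
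Let $\tau\ge0$ with $\pi(\tau)>0$, and let $x=-\pi'_+(\tau)$. For one unit of cost $\tau$, the fixed price $\tau+\pi(\tau)/x$ earns profit at least $\pi(\tau)$ under every regular $G\in B(F,\epsilon)$. If $F$ is regular, no mechanism guarantees more on this set.
\end{theorem}
\begin{proof}
Since $\pi$ is convex and eventually zero, $x>0$. The integral in \eqref{eq:pi} equals $\epsilon^\rho$ at $(\tau,\pi(\tau))$ and is strictly smaller at $(\tau-1,\pi(\tau)+1)$. So $\pi(\tau-1)<\pi(\tau)+1$, and $x<1$ by convexity.

Let $\sigma q+\beta$ be a supporting line at $x$ of the concave function $q\,v_G(q)$. Then $\beta\ge0$ and $v_G(q)\le\sigma+\beta/q$. As $G$ lies in the ball, \eqref{eq:pi} gives $\beta\ge\pi(\sigma)\ge\pi(\tau)-x(\sigma-\tau)$. Thus $v_G(x)=\sigma+\beta/x\ge\tau+\pi(\tau)/x$. The price is accepted with probability at least $x$, which proves the first claim.

If $F$ is regular, then so is $G^\tau$, whose revenue curve is the minimum of a concave function and a line. Lemma~\ref{lem:upper} gives the second claim.
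\end{proof}

\section{Multiple Buyer Case}\label{sec:multi}
We now have $m$ buyers and no production cost. The cost of serving one buyer is the revenue given up from the others.

\subsection{One Imprecise Buyer}
Let there be one item and independent values. Buyer $1$ has a distribution in $B(F,\epsilon)$. The others have known distributions with finite supports.

We use the following form of Myerson's theorem \citep{myerson,elkind}. Each $i\ge2$ has a nondecreasing ironed virtual value $\phi_i$ such that every IC-IR rule for $i$ satisfies $\E p_i\le\E[\phi_ix_i]$. Equality holds for threshold payments if $x_i$ depends on the bid only through $\phi_i$. Here bids are rounded down to the support, and bids below the support lose.

Let $T=\max\{0,\phi_2(v_2),\dots,\phi_m(v_m)\}$ take the values $t_1<\dots<t_K$ with probabilities $a_1,\dots,a_K$. Apply Theorem~\ref{thm:single} to these blocks, obtaining $\Pi$ and prices $P_1\le\dots\le P_K$.

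\begin{theorem}\label{thm:one}
In this setting the max-min revenue over all truthful mechanisms is $\E T+\Pi$. It is attained as follows. When $T=t_j$, offer the item to buyer $1$ at price $P_j$. If he declines and $T>0$, give it to the lowest-indexed buyer with $\phi_i=T$, who pays his threshold bid.
\end{theorem}
\begin{proof}
Fix the prices. If a winning buyer $i\ge2$ raises his bid, then $T$ and the price for buyer $1$ weakly rise, so $i$ still wins. The mechanism is thus truthful. The allocation of each $i\ge2$ depends on his bid only through $\phi_i$. So these buyers together pay $\E[T(1-x_1)]$, and the revenue under $G$ is
\[
\E T+\E[p_1-Tx_1]=\E T+\E_G\,g\ \ge\ \E T+\Pi
\]
by \eqref{eq:guarantee}. (If $\Pi=0$, then $g=0$.)

Conversely, let buyer $1$ have distribution $G^*$. In any truthful mechanism the others pay at most $\E\sum_{i\ge2}\phi_ix_i\le\E[T(1-x_1)]$. Given their values, with $T=t_j$, Lemma~\ref{lem:upper} bounds the expectation of $p_1-Tx_1$ by $\gamma_j$. So the revenue is at most $\E T+\sum_ja_j\gamma_j$.
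\end{proof}

\subsection{Sequential Mechanisms}\label{sec:seq}
From now on every buyer $i$ has his own ball $B_i=B(F_i,\epsilon_i)$. We write $\Pi_i(c)$, $\pi_i$, $\Phi_i$ and $G_i^\tau$ for the objects of Section~\ref{sec:single}. The feasible quantity vectors form a finite downward-closed set $\cF\subset\mathbb Z_+^m$.

A \emph{sequential mechanism} visits the buyers in the order $1,\dots,m$. It offers each an IC-IR mechanism, which may depend on the history, and delivers his possibly random quantity at once. An \emph{adaptive adversary} chooses the distribution of $v_i$ from $B_i$ after seeing the earlier values and outcomes, but not the current random prices. This covers all independent distributions. It also covers every joint distribution in which the law of $v_i$ given $v_1,\dots,v_{i-1}$ lies in $B_i$.

Let $s$ be the vector of quantities given to buyers $1,\dots,i-1$, and let $N(s)$ be the largest quantity that buyer $i$ can then receive. Set $J_{m+1}=0$. Let $c_s$ be the lower convex envelope on $[0,N(s)]$ of the function
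\[
a\mapsto J_{i+1}(s,0)-J_{i+1}(s,a),\qquad a=0,\dots,N(s),
\]
and define
\begin{equation}\label{eq:recursion}
J_i(s)=J_{i+1}(s,0)+\Pi_i(c_s),
\end{equation}
where $\Pi_i(c_s)=0$ if $N(s)=0$. We write $J_1$ for the value at the empty history.

\begin{theorem}\label{thm:seq}
Offer each buyer the prices of Theorem~\ref{thm:single} for the cost $c_s$.
\begin{enumerate}
\item This mechanism earns at least $J_1$ against every adaptive adversary, and no sequential mechanism in the same order guarantees more.
\item For one item, there are independent distributions $G_i\in B_i$ under which no sequential mechanism in that order earns more than $J_1$.
\item If $\cF\subseteq\{0,1\}^m$, then $J_1$ is the optimal expected reward for selecting a feasible set online when the rewards are independent copies of $\Phi_1,\dots,\Phi_m$.
\item Let there be $k$ units, let each buyer want one, let $\rho=1$, and let each $F_i$ be a sorted list of at most $n$ atoms in $[0,1]$. For $\delta\in(0,1/2)$, prices guaranteeing $J_1-\delta$ can be computed with $O(mkn\log(m/\delta))$ arithmetic operations and logarithms.
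\end{enumerate}
\end{theorem}
\begin{proof}
We show two things by backward induction. First, $J_i(s)$ is the value of the game in which the seller picks a mechanism for buyer $i$ with quantity $a\le N(s)$, the adversary picks $G\in B_i$, and the payoff is $\E[p+J_{i+1}(s,a)]$. Second, $J_i$ is nonincreasing in $s$.

Since $J_{i+1}$ is nonincreasing, $c_s$ has nonnegative slopes and Theorem~\ref{thm:single} applies. A random quantity with mean $x$ lowers the expected continuation value by at least $c_s(x)$. So by Lemma~\ref{lem:upper}, the distribution $G^*$ holds the payoff to $J_i(s)$. Under our prices the buyer takes an initial run of blocks. His quantity is then a vertex of the envelope, where the loss in continuation value equals $c_s$. So the payoff is $J_{i+1}(s,0)+\E_Gg\ge J_i(s)$ by \eqref{eq:guarantee}. This proves the first claim. Lowering $s$ enlarges the seller's options and weakly raises the payoff, which proves the second.

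Consider the payments collected before buyer $i$, plus $J_i(s)$. Under our mechanism this is a submartingale against any adaptive adversary. If the adversary plays $G^*$ in every state, it is a supermartingale under any sequential mechanism. This proves part 1. For one item, the adversary's choice matters only while the item is unsold. She may therefore use the distribution for that state regardless of the history, which proves part 2.

If $N(s)=1$, put $A=J_{i+1}(s,0)$ and $B=J_{i+1}(s,1)$. By Lemma~\ref{lem:pi},
\begin{equation}\label{eq:binary}
J_i(s)=A+\pi_i(A-B)=\E\max\{A,\ \Phi_i+B\}.
\end{equation}
This is the Bellman equation of the selection problem, which proves part 3.

For part 4, the state is the number of units sold, so there are $O(mk)$ states. The integral in \eqref{eq:pi} is a sum of $n$ elementary terms. Working backward with the computed values $A,B$, put $\tau=(A-B)_+$. Bisection on $[0,1]$ finds $\hat\gamma\ge0$ with $\pi_i(\tau)-\delta/m\le\hat\gamma\le\pi_i(\tau)$, and we record the value $A+\hat\gamma$. If $\hat\gamma=0$ we make no offer. Otherwise $\hat\gamma$ is the exact value of \eqref{eq:pi} for some radius at least $\epsilon_i$, since the integral is strictly decreasing in $\gamma$ while positive. The price for that radius guarantees profit $\hat\gamma$ on $B_i$. By the submartingale argument, the mechanism earns at least the recorded value. The map $(A,B)\mapsto A+\pi_i((A-B)_+)$ is nondecreasing in both arguments and commutes with adding a constant to both. Hence the errors add up to at most $\delta$.
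\end{proof}

\subsection{Comparison With All Mechanisms}
Let each buyer want one unit. Let $\mathrm{OPT}(G_1,\dots,G_m)$ be the optimal revenue over Bayesian IC, interim IR mechanisms for known independent distributions, and put
\[
\mathrm{OPT}_*=\inf_{G_i\in B_i}\mathrm{OPT}(G_1,\dots,G_m).
\]
No truthful mechanism, sequential or not, guarantees more than $\mathrm{OPT}_*$.

We use the correlation gap bound of \citet{yan}. Let $x$ lie in the polytope of a matroid, let $w\ge0$, and include each $i$ in a random set independently with probability $x_i$. Then the heaviest independent subset of this set has expected weight at least $\alpha\sum_iw_ix_i$. Here $\alpha=1-1/e$ in general. For the uniform matroid of rank $k$ one can take $\alpha=1-k^k/(e^kk!)\ge1-1/\sqrt{2\pi k}$.

\begin{theorem}\label{thm:approx}
If $\cF$ is a matroid, there is an order of the buyers for which $J_1\ge\alpha\,\mathrm{OPT}_*$. With $k$ units and identical balls, this holds in every order, even if the infimum defining $\mathrm{OPT}_*$ is restricted to i.i.d.\ distributions.
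\end{theorem}
\begin{proof}
Let $\mathcal P$ be the convex hull of $\cF$, and fix $\tau\in\mathbb R_+^m$. Give buyer $i$ the distribution $G_i^{\tau_i}$. In a Bayesian IC, interim IR mechanism, his interim rule is an IC-IR single-buyer mechanism. By Lemma~\ref{lem:upper} he pays at most $\pi_i(\tau_i)+\tau_ix_i$ in expectation, where $x_i$ is his probability of being served. Since $x\in\mathcal P$,
\begin{equation}\label{eq:exante}
\mathrm{OPT}_*\le\inf_{\tau\ge0}\max_{x\in\mathcal P}\sum_i\big(\pi_i(\tau_i)+\tau_ix_i\big)
=\max_{x\in\mathcal P}\sum_iR_i(x_i),
\end{equation}
where $R_i(y)=\inf_{t\ge0}(\pi_i(t)+ty)$. The equality is the minimax theorem of \citet{sion}. It applies because the sum is continuous, convex in $\tau$ by Lemma~\ref{lem:pi}, and linear on the compact convex set $\mathcal P$.

Let $x$ attain the last maximum. Note that $R_i(0)=0$. Put $w_i=R_i(x_i)/x_i$, or $w_i=0$ if $x_i=0$, and order the buyers by decreasing $w_i$. By the definition of $R_i$, we have $\pi_i(t)\ge x_i(w_i-t)$ for all $t\ge0$. So whenever buyer $i$ can be served, \eqref{eq:binary} gives
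\[
J_i(s)\ \ge\ (1-x_i)\,J_{i+1}(s,0)+x_i\big(w_i+J_{i+1}(s,1)\big).
\]
With equality, this is the recursion for the expected weight that the greedy algorithm collects from the random set. Greedy finds a heaviest independent subset. By induction, $J_1\ge\alpha\sum_iw_ix_i\ge\alpha\,\mathrm{OPT}_*$.

With $k$ units and identical balls, all orders are equivalent. The function of $\tau$ minimized in \eqref{eq:exante} is then convex and symmetric. So we may take all $\tau_i$ equal, which makes the distributions $G_i^{\tau_i}$ identical.
\end{proof}

A \emph{second price auction with personal reserves} first removes every buyer who bids below his own reserve. The highest remaining buyer wins, and pays the larger of his reserve and the next remaining bid.

\begin{corollary}\label{cor:personal}
For one item and independent buyers, a second price auction with independent random personal reserves guarantees $J_1$. In the order of Theorem~\ref{thm:approx}, this is at least $(1-1/e)\,\mathrm{OPT}_*$.
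\end{corollary}
\begin{proof}
As the reserve of buyer $i$, use the price he is offered in Theorem~\ref{thm:seq} when the item is unsold. The winner pays at least his own reserve, and at least the bid of every other remaining buyer. So he pays at least the reserve of every remaining buyer. The sequential mechanism collects the reserve of the first of them.
\end{proof}

\subsection{Second Price With a Common Reserve}
We return to the multi-buyer model of \citet{lly}. There is one item, $\rho=1$, and the values are i.i.d.\ from some $G\in B(F,\epsilon)$. We scale a bounded estimate to lie in $[0,1]$.

\begin{theorem}\label{thm:spa}
In this model the following hold.
\begin{enumerate}
\item Let $F$ be uniform on $[0,1]$ and $\epsilon=1/2-\mu$ with $0<\mu<1/2$. A second price auction with a fixed reserve guarantees at most $6m^2\mu^2$, while $J_1\ge\mu/(2+2\ln(1/\mu))$. For every $m$, the ratio tends to $0$ with $\mu$.
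\item Let $F$ be any distribution on $[0,1]$ and $0<\epsilon<\E_Fv$. Define $\bar\tau>0$ by $\E_F(v-\bar\tau)_+=\epsilon$. No truthful mechanism guarantees more than $\bar\tau$, and
\[
J_1\ \ge\ \bar\tau-\frac e\epsilon\,\exp\big(-\sqrt{\epsilon m/2}\,\big).
\]
For $m\ge2\epsilon/\bar\tau$, a second price auction with a common random reserve guarantees at most $\bar\tau-\epsilon^2/(2m^2)$. It is therefore suboptimal for all large $m$.
\end{enumerate}
\end{theorem}

Both parts use the following bound.

\begin{lemma}\label{lem:log}
Let $F$ be supported in $[0,1]$, $\rho=1$ and $\tau\ge0$. If $0<\mu\le\E_F(v-\tau)_+-\epsilon$, then $\pi(\tau)\ge\mu/(2+2\ln(1/\mu))$.
\end{lemma}
\begin{proof}
Let $\gamma=\pi(\tau)$, which lies in $(0,1]$. By \eqref{eq:pi},
\[
\mu\le\int_0^1\min\big\{(v_F(q)-\tau)_+,\ \gamma/q\big\}\,dq\le\int_0^1\min\{1,\gamma/q\}\,dq=\gamma\big(1+\ln(1/\gamma)\big).
\]
The right side increases on $(0,1]$. Put $L=1+\ln(1/\mu)$. At $\gamma=\mu/(2L)$ the right side equals $\mu(L+\ln 2L)/(2L)<\mu$. So $\gamma>\mu/(2L)$.
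\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spa}]
\emph{Part 1.} Lemma~\ref{lem:log} gives the bound on $J_1\ge\pi(0)$. If the reserve $r$ exceeds $2\mu$, cap all values at $2\mu$, so that nothing is sold. If $r\le2\mu$, keep the top $2\mu$ of the probability mass and move the rest to $0$. The revenue is then at most $r\cdot2m\mu+\binom m2(2\mu)^2\le6m^2\mu^2$. Both changes only lower values, and both leave mean $2\mu-2\mu^2\ge\mu$. So both distributions lie in the ball.

\emph{Part 2.} Capping values at $\bar\tau$ costs exactly $\epsilon$, so no IR mechanism guarantees more than $\bar\tau$. By \eqref{eq:binary}, $J_1=b_m$, where $b_0=0$ and $b_{j+1}=b_j+\pi(b_j)$. Put $d_j=\bar\tau-b_j$. This sequence is nonincreasing, and we may assume $d_m>0$.

Since values are at most $1$, we have $q_F(\bar\tau)\ge\epsilon$. Hence $\E_F(v-b_j)_+-\epsilon\ge\epsilon d_j$. Let $L=1+\ln(1/(\epsilon d_m))$. For $j<m$, Lemma~\ref{lem:log} gives $\pi(b_j)\ge\epsilon d_j/(2L)$. Therefore
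\[
d_m\le\Big(1-\frac{\epsilon}{2L}\Big)^m\le\exp\Big(-\frac{\epsilon m}{2L}\Big).
\]
It follows that $L\ge\ln(1/d_m)\ge\epsilon m/(2L)$, so $L\ge\sqrt{\epsilon m/2}$. Since $d_m=e^{1-L}/\epsilon$, the bound on $J_1$ follows.

For the second price auction, put $s=\epsilon/m^2$ and $b=\bar\tau-\epsilon s$, which is positive when $m\ge2\epsilon/\bar\tau$. Let $v_G(q)=v_F(q)$ for $q\le s$, and $v_G(q)=\min\{v_F(q),b\}$ for $q>s$. Since $(v_F-\bar\tau)_+$ is nonincreasing with integral $\epsilon$,
\[
W_1(F,G)\le\int_s^1(v_F-\bar\tau)_+\,dq+\epsilon s\le(1-s)\epsilon+\epsilon s=\epsilon .
\]
With a reserve at most $b$, the price exceeds $b$ only if two buyers have quantile at most $s$. The revenue is then at most $b+m^2s^2/2=\bar\tau-\epsilon^2/(2m^2)$. With a reserve above $b$, a sale needs one such buyer. The revenue is then at most $ms=\epsilon/m\le\bar\tau/2$, which is smaller than the previous bound. The same $G$ works for every reserve, and hence for a random one.
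\end{proof}

\section{Conclusion and Future Direction}
We extended the single-item, single-buyer theorem of \citet{lly} to piecewise linear convex costs and to every finite Wasserstein order. This gave the optimal single-item auction with one imprecise buyer and finitely supported competitors. It also gave the optimal sequential mechanism, against an adaptive adversary, for any number of imprecise buyers. Their conjecture on random reserves is false for a common reserve, and true up to a factor $1-1/e$ for personal reserves.

We have not shown that this factor is tight, nor found the exact optimum over all truthful mechanisms with several imprecise buyers. For more than one unit, it would also be interesting to know how much a sequential seller gains when the adversary must fix independent distributions in advance.

\end{document}
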